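\documentclass{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{The Sets of Globally Stabilizing Horizons in Linear MPC Are Exactly the $\Pi_2$ Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which sets of integers can be the set of globally stabilizing horizons of a linear model predictive controller with rational data, quadratic cost, and polyhedral constraints. They are exactly the $\Pi_2$ sets of the arithmetical hierarchy. Each is realized by the plant $x_{k+1}=u_k$ in dimension twenty, with identity weights, no terminal constraint, global feasibility, and an unbounded mixed state-input constraint set containing the origin in its interior. Thus one controller is globally asymptotically stable precisely when its horizon is prime, and another only when its horizon is one. It follows that deciding global asymptotic stability is $\Pi_2$-complete, and that deciding whether some horizon achieves it is $\Sigma_3$-complete.
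\end{abstract}

\section{Introduction}

A model predictive controller that lacks stabilizing terminal ingredients \cite{Mayne} is commonly repaired by lengthening its horizon. This practice is well supported. Under controllability assumptions, all sufficiently long horizons are stabilizing on suitable bounded sets of states, and the conclusion is global if the optimal cost is globally bounded by a multiple of the stage cost \cite{Primbs,Grimm,Gruene,Boccia}. It is also known that an increase of the horizon can destroy stability \cite{Koehler}. One might therefore expect a finite range of erratic horizons, followed by a range where the behavior has settled. We ask whether this is true for global stability and, if it is not, which patterns can occur.

To state the question, consider the plant $x_{k+1}=Fx_k+Gu_k$. With horizon $N\ge1$, the controller solves
\begin{subequations}
\label{eq:mpc}
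\begin{align}
\min\quad&\sum_{t=0}^{N-1}\bigl(x_t^{\mathsf T}Qx_t+u_t^{\mathsf T}Ru_t\bigr)+x_N^{\mathsf T}Px_N,\\
\text{subject to}\quad&x_{t+1}=Fx_t+Gu_t,\quad 0\le t<N,\\
&(x_t,u_t)\in\mathcal Z,\quad 0\le t<N,\\
&x_N\in\mathcal X_f,
\end{align}
\end{subequations}
with $x_0$ equal to the current state, and applies $u_0$. Throughout, $t$ indexes predictions and $k$ indexes closed-loop time. The weights satisfy $Q,P\succeq0$ and $R\succ0$, the polyhedra $\mathcal Z$ and $\mathcal X_f$ contain the origin, and all data are rational. The optimal plan is unique, and the feedback is continuous and piecewise affine (PWA) on the polyhedron $\mathcal X_N$ of feasible states \cite{Bemporad}.

An \emph{instance} $\mathcal I$ consists of all data in \eqref{eq:mpc} except $N$. As in \cite{Lofberg}, the closed loop is called globally asymptotically stable if $\mathcal X_N$ is invariant, all trajectories in it converge to the origin, and the origin is Lyapunov stable relative to it. We then call the horizon \emph{stabilizing}, and we write $\mathcal S(\mathcal I)$ for the set of stabilizing horizons.

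Our main result is that the sets $\mathcal S(\mathcal I)$ are exactly the $\Pi_2$ sets of positive integers. These are the sets of the form
\begin{equation}
\label{eq:pi2}
S=\{N:\ \forall i\ \exists j\ \ \mathcal R(N,i,j)\}
\end{equation}
with $\mathcal R$ decidable. They include all decidable sets, all recursively enumerable sets, and the complements of the latter. Every such set is realized with $F=0$, $G=Q=R=P=I_{20}$, and no terminal constraint. Only the unbounded polyhedron $\mathcal Z$ depends on the set. The resulting controllers are feasible everywhere and locally deadbeat, and sufficiently long horizons stabilize any given bounded set of initial states. Global stability nevertheless follows the prescribed pattern for all $N$.

\section{Known results on horizons and undecidability}

L\"ofberg proved that global asymptotic stability of \eqref{eq:mpc} is undecidable, already for $N=1$, identity weights, and fixed dimensions \cite{Lofberg}. His reductions make the closed loop reproduce the undecidable PWA dynamics of Blondel et al.\ \cite{BlondelSat}. They concern one fixed horizon, and they leave open whether tuning the horizon removes the difficulty.

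Much less is known about the dependence on $N$. Bahari Kordabad et al.\ study a cost-descent property which, once it holds, holds for all larger horizons, and they classify the possible patterns of a family of related conditions \cite{Kordabad}. For receding-horizon games, Salizzoni et al.\ show that long horizons can fail, and they observe numerically that stable and unstable horizons can interleave \cite{Salizzoni}. Their mechanism is the behavior of coupled Riccati recursions, and it has no counterpart for a single stabilizable and detectable linear-quadratic problem. We know of no earlier description of the possible sets $\mathcal S(\mathcal I)$.

The obstacle to extending \cite{Lofberg} is that a long-horizon optimizer anticipates the dynamics imposed on it and has reason to deviate from them. Moreover, the constraints do not depend on $N$, so the closed loop has to discover its own horizon. Our construction addresses both points with one device, a penalty that is active at the first predicted step and inactive at all later ones.

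Several ingredients are borrowed. We use exact penalties, as in soft-constrained MPC \cite{Kerrigan}, and a form of the peaking phenomenon \cite{Sussmann}. Sending invalid encodings to the origin is an idea from \cite{BlondelSat}. Restarting a machine with a growing time budget is a standard technique for mortality problems \cite{BlondelPWA,Kurtz}. We also need the following two known facts.

\begin{lemma}[Counter machine normal form]
\label{lem:minsky}
From a description \eqref{eq:pi2} of $S$ one can construct a three-counter machine $M$ with a distinguished signal label such that $M$, started with counters $(N,0,0)$, never halts, and visits the signal label infinitely often if and only if $N\in S$.
\end{lemma}

\begin{proof}
The machine searches for a witness $j$ for $i=1,2,\ldots$ in turn, and signals after each success. Three counters suffice to replace $N$ by $2^N$, after which Minsky's two-counter simulation applies \cite{Minsky}.
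\end{proof}

\begin{lemma}[Convexified distance]
\label{lem:dc}
Let $\Psi$ be a rational continuous PWA map between Euclidean spaces with $\Psi(0)=0$. One can compute a rational PWA function $\Gamma\ge0$ with $\Gamma(0)=0$ such that
\[
D(\xi,y)=\|y-\Psi(\xi)\|_1+\Gamma(\xi)
\]
is jointly convex.
\end{lemma}

\begin{proof}
Write $\Psi^i=\phi^i-\psi^i$ with $\phi^i,\psi^i$ rational, convex, and PWA \cite{Kripfganz,Hempel}. As in \cite[Sec.~IV]{Lofberg}, subtract their common value at zero and add a large multiple of $\|\xi\|_\infty$, so that both are nonnegative and vanish at zero. For $\Gamma=\sum_i(\phi^i+\psi^i)$ we get $D=\sum_i\max\{y^i+2\psi^i,\,2\phi^i-y^i\}$.
\end{proof}

\section{Every $\Pi_2$ set is a set of stabilizing horizons}

\begin{theorem}[Prescribed stabilizing horizons]
\label{thm:main}
From a description \eqref{eq:pi2} of a set $S$ of positive integers one can compute a rational polyhedron $\mathcal Z\subset\R^{20}\times\R^{20}$, with the origin in its interior, such that the instance with $F=0$, $G=Q=R=P=I$, and $\mathcal X_f=\R^{20}$ has the following properties.
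\begin{enumerate}
\item For every $N$, every state is feasible and the feedback is zero near the origin.
\item For every bounded set and all sufficiently large $N$, the trajectories starting in that set reach the origin in finite time.
\item If $N\in S$, every trajectory reaches the origin in finite time.
\item If $N\notin S$, some trajectory is unbounded.
\end{enumerate}
In particular, the set of stabilizing horizons is $S$.
\end{theorem}

\begin{proof}
Section~\ref{sec:first} associates a polyhedron $\mathcal Z$ with a PWA map $\Psi$, and Section~\ref{sec:program} constructs $\Psi$ from $S$. Properties 1 and 2 are Proposition~\ref{prop:basic}. Properties 3 and 4 are Propositions~\ref{prop:yes} and~\ref{prop:no}. Property 1 gives Lyapunov stability for every $N$.
\end{proof}

The mechanism is as follows. Two states $v,p$ form a double integrator with bounded deceleration, and a third state $a$ records the peaks of $p$ and decays slowly. A kick of size $E$ to $v$ produces a peak of about $E^2/2$. When $a$ is large and $E$ is of order $\sqrt a$, this peak lies beyond the horizon, and the optimizer accepts the kick to avoid a penalty. The kicks are requested by a program that runs in the closed loop, reads $N$, and can run forever only if $N\notin S$.

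\subsection{A first move that reveals the horizon}
\label{sec:first}

Let the state be
\[
x=(v,p,a,\theta,\eta,z,y)\in\R^{6}\times\R^d,
\]
and denote the first coordinate of $y$ by $f$. The plant is $x^+=u$, so we write $x^+$ for the input. With identity weights, \eqref{eq:mpc} amounts to minimizing $\frac12\sum_{t=1}^N\|x_t\|^2$ subject to $(x_{t-1},x_t)\in\mathcal Z$. We write $(s)_+=\max\{s,0\}$.

Let $\Psi$ be a rational continuous PWA map from $\xi=(y,\theta,\eta,\theta^+)$ to $\R^d$ whose components satisfy
\begin{equation}
\label{eq:range}
0\le\Psi^i(\xi)\le(\theta^+)_+ .
\end{equation}
Its first component is denoted $\Psi^f$. Take $D$ from Lemma~\ref{lem:dc} and a rational $L_0\ge1$ with $D\le L_0\|(\xi,y^+)\|_\infty$, and put
\[
\pi(x,x^+)=\bigl(D(\xi,y^+)-2L_0(\theta^+-2\theta)\bigr)_+ .
\]
This convex penalty has two regimes. If $\theta^+\le2\theta$, it equals $\|y^+-\Psi(\xi)\|_1$ plus a term independent of $y^+$. On the other hand,
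\begin{equation}
\label{eq:mask}
\pi=0\quad\text{if}\quad
\begin{cases}
\theta^+=64\,\theta,\quad 0\le\eta\le\theta,\\
\|y\|_\infty\le\theta,\quad\|y^+\|_\infty\le\theta^+,
\end{cases}
\end{equation}
since then $D\le L_0\theta^+\le2L_0(\theta^+-2\theta)$.

Let $L\ge2$ be a rational Lipschitz constant of $\pi$ in the one-norm. Put $K=4(4d+1)L\ge40$ and $m(a)=\min\{a,1\}/64$, and define
\begin{align}
h(x,x^+)={}&K\bigl(|a^+|-m(a^+)+|\theta^+-a^+/64|\notag\\
&\qquad+|\eta^+-m(a^+)|\bigr)\notag\\
&+16K\bigl(|\theta-\theta^+/64|+|\eta-\eta^+/64|\bigr)\notag\\
&+4L\sum_{i=1}^d\bigl(|(y^+)^i|-\theta^+\bigr)_++\pi(x,x^+).
\label{eq:h}
\end{align}
The set $\mathcal Z$ is given by
\begin{subequations}
\label{eq:Z}
\begin{align}
v^+&\ge\max\{|v|,|f|\}-1,\label{eq:v}\\
p^+&\ge|p|+|v|-16,\\
a^+&\ge\max\{|a|,|p|\}-1,\label{eq:a}\\
z^+&\ge|z|/2+h(x,x^+)-1.\label{eq:z}
\end{align}
\end{subequations}
Since $m$ is concave and $|\eta-m|-m=\max\{\eta-2m,-\eta\}$, the function $h$ is convex and PWA. Hence $\mathcal Z$ is a rational polyhedron.

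We record three properties of $h$. First, its four summands are nonnegative, and $|m(a)|\le|a|/64$ shows that the first one alone gives
\begin{equation}
\label{eq:coercive}
h(x,x^+)\ge K\bigl(|\theta^+|+|\eta^+|+|a^+|/2\bigr).
\end{equation}
Second, $h$ does not increase when $a^+$ moves toward zero, because the terms other than $K|a^+|$ change at rate at most $3K/64$. Third,
\begin{equation}
\label{eq:zero}
h(x,x^+)\ge h(x,0),
\end{equation}
and $h(x,0)=0$ when $\theta$, $\eta$, and $y$ vanish. To see \eqref{eq:zero}, note that the four summands exceed their values at $x^+=0$ by at least $K(|\theta^+|+|\eta^+|)$, $-\frac K4(|\theta^+|+|\eta^+|)$, $4L(\|y^+\|_1-d|\theta^+|)$, and $-L(\|y^+\|_1+|\theta^+|)$, respectively. The sum is nonnegative since $(4d+1)L=K/4$.

Setting $v^+,p^+,a^+,z^+$ equal to the positive parts of the right-hand sides of \eqref{eq:Z} will be called the \emph{least update}.

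\begin{proposition}[Local and semiglobal behavior]
\label{prop:basic}
The origin is interior to $\mathcal Z$, and properties 1 and 2 of Theorem~\ref{thm:main} hold.
\end{proposition}

\begin{proof}
All inequalities in \eqref{eq:Z} are strict at the origin. Thus, for some $\rho>0$, the zero plan is feasible, and hence optimal, whenever $\|x\|\le\rho$. From any state, taking $\theta^+,\eta^+,y^+$ equal to zero and using the least update is admissible. Repeating this brings $v$, $p$, $a$, and $z$ to zero, in that order. Both the time required and the size of the states are bounded on bounded sets.

Let $V_N(x)$ be the minimum of $\sum_{t=1}^N\|x_t\|^2$. On a given bounded set we have $V_N\le C$ with $C$ independent of $N$. If $(N-1)\rho^2>C$ and $V_N(x)\le C$, the optimal plan has $\|x_t\|\le\rho$ for some $t<N$, and therefore $x_N=0$. Shifting the plan gives $V_N(x_1)\le V_N(x)-\|x_1\|^2$. The closed loop is thus square summable. It enters the ball of radius $\rho$ and is zero one step later.
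\end{proof}

The next proposition is the core of the construction. From now on,
\[
\eps=64^{-N}.
\]

\begin{proposition}[The first move]
\label{prop:first}
Let $x$ be any state, let $x^+$ be its closed-loop successor with horizon $N$, and let $\Psi=\Psi(y,\theta,\eta,\theta^+)$.
\begin{itemize}
\item[(a)] The values $v^+,p^+,a^+,z^+$ are given by the least update.
\item[(b)] Either $\|y^+\|_\infty\le\frac12$, or there is $\hat a\ge0$ with
\begin{equation}
\label{eq:exact}
\theta^+=\eps\hat a,\quad\eta^+=\eps\min\{\hat a,1\},\quad0\le y^+\le\Psi .
\end{equation}
In the second alternative, if $\theta^+\le2\theta$, then $y^+$ equals $\Psi$ in every coordinate except possibly $f$.
\item[(c)] If $a\ge N+1$, the second alternative holds with
\[
a-N\le\hat a\le\max\bigl\{a,\ |p|+N\max\{|v|,|f|,\Psi^f\}\bigr\}.
\]
If moreover $\theta^+\le2\theta$, $v=p=f=0$, and $a\ge3N^3\Psi^f+N+1$, then $f^+=\Psi^f$.
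\item[(d)] If $v=p=a=0$ and $|f|\le1$, the closed loop from $x$ reaches the origin in finite time.
\end{itemize}
\end{proposition}

\begin{proof}
Let $x_1,\ldots,x_N$ be the optimal plan from $x_0=x$, and put $h_t=h(x_{t-1},x_t)$.

\emph{Least updates.} Keep $\theta_t,\eta_t,y_t$ and recompute the other coordinates by least updates. By induction on $t$ and the monotonicity of $h$ in $a^+$, each new value lies between zero and the old value. By uniqueness, nothing changes. So the whole plan uses least updates, which proves (a).

For (d), consider the plan whose coordinates other than $z$ vanish for $t\ge1$, with least updates for $z$. It is feasible. It minimizes $h_1$ by \eqref{eq:zero} and has $h_t=0$ for $t\ge2$, so it minimizes every $|z_t|$ and is optimal. Thus only $z$ is nonzero after one step. From then on $z^+=(z/2-1)_+$, which proves (d).

\emph{Multipliers.} The constraints \eqref{eq:z} can be satisfied strictly. Hence there are $\lambda_1,\ldots,\lambda_N\ge0$ such that the optimal plan minimizes
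\[
\mathcal L=\sum_{t=1}^N\Bigl[\tfrac12\|x_t\|^2+\lambda_t\bigl(\tfrac12|z_{t-1}|+h_t-1-z_t\bigr)\Bigr]
\]
subject to \eqref{eq:v}--\eqref{eq:a}. Put $\lambda_{N+1}=0$. Stationarity in $z_t$, together with $z_t\ge0$, gives
\begin{equation}
\label{eq:lambda}
z_t\le\lambda_t\le z_t+\lambda_{t+1}/2,
\end{equation}
with equality on the right if $z_t>0$. Also $h_t\le z_t+1$, so by \eqref{eq:coercive},
\begin{equation}
\label{eq:small}
|\theta_t|,\ |\eta_t|\le(z_t+1)/K .
\end{equation}
We derive three implications by varying one coordinate at a time.

First,
\begin{equation}
\label{eq:cap}
z_t>0\ \Longrightarrow\ \|y_t\|_\infty\le(\theta_t)_+ .
\end{equation}
Otherwise, move an offending coordinate toward zero. This preserves \eqref{eq:v} and decreases the quadratic term. The third summand of \eqref{eq:h} lowers $\mathcal L$ at rate $4L\lambda_t$, while the two terms $\pi$ involved raise it at rate at most $L(\lambda_t+\lambda_{t+1})\le3L\lambda_t$. This contradicts minimality.

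Second, for $1\le t<N$,
\begin{equation}
\label{eq:clock}
z_{t+1}\ge1\ \Longrightarrow\ (\theta_t,\eta_t)=(\theta_{t+1},\eta_{t+1})/64 .
\end{equation}
Indeed, \eqref{eq:z} gives $z_t\le2(z_{t+1}+1)\le4\lambda_{t+1}$. Hence $\lambda_t\le5\lambda_{t+1}$ by \eqref{eq:lambda}, and $|\theta_t|\le\lambda_{t+1}$ by \eqref{eq:small}. If $\theta_t\ne\theta_{t+1}/64$, move $\theta_t$ toward this value. The second summand of $h_{t+1}$ lowers $\mathcal L$ at rate $16K\lambda_{t+1}$. The function $h_t$ changes at rate at most $K+K/4+(4d+1)L=3K/2$, and the rest of $h_{t+1}$ at rate at most $L$. The opposing rate is thus at most $(15K/2+L+1)\lambda_{t+1}<16K\lambda_{t+1}$, a contradiction. The same bounds apply to $\eta_t$.

Third,
\begin{equation}
\label{eq:terminal}
z_N\ge1\ \Longrightarrow\ (\theta_N,\eta_N)=(a_N/64,\,m(a_N)).
\end{equation}
Here, moving either coordinate toward the stated value lowers $\mathcal L$ at rate $K\lambda_N$ through the first summand. The opposing rate is at most $(K/2+1)\lambda_N$.

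\emph{The first alternative.} Suppose that $z_t<1$ for some $t\ge1$, and take the first such $t$. Then $h_t<2$ and $|\theta_t|\le2/K$. If $t=1$, the third summand of \eqref{eq:h} gives $\|y_1\|_\infty\le2/K+1/(2L)\le\frac12$. If $t>1$, the second summand gives $|\theta_{t-1}|\le1/K$. Then \eqref{eq:clock} gives $|\theta_1|\le1/K$, and \eqref{eq:cap} gives $\|y_1\|_\infty\le\frac12$.

\emph{The second alternative.} Suppose that $z_t\ge1$ for all $t\ge1$, and put $\hat a=a_N$. By \eqref{eq:cap}--\eqref{eq:terminal},
\[
\theta_t=64^{t-N-1}\hat a,\qquad\eta_t=64^{t-N-1}\min\{\hat a,1\},
\]
and $\|y_t\|_\infty\le\theta_t$. By \eqref{eq:mask}, the terms $\pi(x_{t-1},x_t)$ with $t\ge2$ vanish, and they remain zero when the $y_t$ are varied within these bounds.

Replace $y_t$ by zero for $t\ge2$, and replace $y_1$ by its projection onto the box $[0,\Psi]$. By \eqref{eq:range}, the bounds are respected. No $h_t$ increases and no coordinate increases in absolute value. By uniqueness, the plan is unchanged. This proves \eqref{eq:exact} and shows that $y_t=0$ for $t\ge2$.

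Now let $\theta_1\le2\theta_0$. Raising a coordinate $y_1^i<\Psi^i$ lowers $\mathcal L$ at rate $\lambda_1$ through $\pi(x_0,x_1)$. It raises the quadratic term at rate at most $\theta_1\le2\lambda_1/K<\lambda_1$. Unless the coordinate is $f$, no constraint is affected. This completes (b).

\emph{Large amplitudes.} If $a\ge N+1$, then $a_t\ge1$ for all $t\le N$, and \eqref{eq:coercive} gives $z_t\ge K/2-1\ge1$. So the second alternative holds. The bounds on $\hat a$ follow from the least updates, since $0\le f_1\le\Psi^f$ and $f_t=0$ for $t\ge2$.

Finally, assume the additional hypotheses in (c) and put $B=\Psi^f$. For every choice of $f_1\in[0,B]$, the least updates give $v_t\le B$ and $p_t\le NB\le a-N$, and hence $a_t=a-t$. If $f_1<B$, raise it by a small $\delta$ and recompute $v_t$ and $p_t$. They grow by at most $\delta$ and $N\delta$, respectively. The quadratic term therefore grows by at most $(B+NB+N^3B)\delta\le3N^3B\delta$. The penalty lowers $\mathcal L$ by $\lambda_1\delta$, where
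\[
\lambda_1\ge z_1\ge K(a-1)/2-1\ge a>3N^3B .
\]
This contradiction proves $f_1=B$.
\end{proof}

\subsection{A program that reads the horizon}
\label{sec:program}

Proposition~\ref{prop:first} lets the closed loop iterate a map of our choice, with $\eta=64^{-N}$ as a parameter. We now choose that map. It combines a program, a pulse generator, and a variable that shuts the pulses off after any fault in the program.

The program has the three counters of the machine $M$ in Lemma~\ref{lem:minsky}, a counter $T$, a timer counter, and a register $r$. It repeats the following pass.
\begin{enumerate}
\item Count the timer and the counters of $M$ down to zero.
\item Increment $T$. Move $T$ into both the timer and a counter of $M$, and then move that counter back into $T$.
\item Set $r=\eta$. While $r\ne1$, multiply $r$ by $64$ and increment the first counter of $M$.
\item Run $M$ from its initial label, decrementing the timer once per instruction, until the timer is zero.
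\item Stop if $M$ is at its signal label.
\end{enumerate}
The elementary instructions are jumps, increments, the assignment $r=\eta$, and two branches. One branch tests a counter for zero and otherwise decrements it. The other tests whether $r=1$ and otherwise multiplies $r$ by $64$.

Number the instructions by positive integers $q$. A configuration is $w=(q,c,r)\in\R^7$, where $c$ collects the five counters. Let $\mathcal G$ be the set of pairs $(w,\eta)$ such that $q$ numbers an instruction other than stop, and
\[
c\in(\{0\}\cup[1,\infty))^5,\quad r\in[0,\tfrac1{64}]\cup\{1\},\quad0\le\eta\le r .
\]
This is a finite union of rational polyhedra at positive mutual distance. On each of them, the next configuration $\Phi(w,\eta)$ is affine and nonnegative, and $\Phi(w,\eta)-w$ is bounded. Hence $\Phi$ is Lipschitz on $\mathcal G$, with a computable rational constant $\ell$ in the infinity norm. Extend it to $\R^8$ by McShane's formula \cite{McShane},
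\[
\Phi^i(\zeta)=\min_{\zeta'\in\mathcal G}\bigl(\Phi^i(\zeta')+\ell\|\zeta-\zeta'\|_\infty\bigr).
\]
This is a minimum of finitely many value functions of parametric linear programs, so it is rational, continuous, and PWA. The same holds for the infinity-norm distance to $\mathcal G$.

\begin{lemma}[Infinite runs]
\label{lem:runs}
A sequence with $(w_k,\eps)\in\mathcal G$ and $w_{k+1}=\Phi(w_k,\eps)$ for all $k\ge0$ exists if and only if $N\notin S$. In that case there is one with $\|w_k\|_\infty=O(1+\sqrt k)$.
\end{lemma}

\begin{proof}
Consider such a sequence. Each inner loop either decrements a counter that it never increments, or multiplies $r\ge\eps$ by $64$. So no inner loop lasts forever, and the run performs infinitely many complete passes. In a complete pass, $T$ is counted down to exactly zero and is therefore an integer. Step 3 loads exactly $N$, and step 4 executes the first $T$ instructions of $M$ on $(N,0,0)$. Since $T$ grows by one per pass and the run never stops, $M$ signals only finitely often. Hence $N\notin S$.

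Conversely, let $N\notin S$. Start at step 1 with $r=1$, with $T$ an integer beyond the last signal time, and with the other counters zero. The run never stops. The pass with value $T$ lasts at least $T$ steps and keeps all counters at most $N+T$, which gives the growth bound.
\end{proof}

The pulse generator has state $g=(\tau,W,\sigma,E,s)$ and output $\omega(g)=(2s-E)_+$. With $b=(\eta-|\tau-W|)_+$, its update $g^+=\Upsilon(g,\eta)$ is
\begin{align*}
\tau^+&=\tau+\eta,\\
W^+&=W+3(2\sigma-W)_+,&\sigma^+&=b+2\min\{\sigma,W-\sigma\},\\
E^+&=E+(2s-E)_+,&s^+&=b+2\min\{s,E-s\}.
\end{align*}
We call the times $4^j\le k<4^{j+1}$ \emph{epoch} $j$.

\begin{lemma}[One pulse per epoch]
\label{lem:pulse}
Let $\eta=\eps$, let $j$ be large in terms of $N$, and suppose that
\begin{equation}
\label{eq:g}
g_{4^j}=(\eps4^j,\ \eps4^j,\ 0,\ 2^{j+3},\ 0).
\end{equation}
Then \eqref{eq:g} also holds for $j+1$, and until then all entries of $g_k$ lie in $[0,\eps4^{j+1}]$. In epoch $j$, the output equals $2^{j+3}$ at time $4^j+j+6N+4$ and is zero otherwise.
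\end{lemma}

\begin{proof}
We have $\tau_k=\eps k$. Since $W$ is an integer multiple of $\eps$, the trigger $b$ equals $\eps$ when $\tau=W$ and is zero otherwise. It sets $\sigma=s=\eps$ at time $4^j+1$. The register $\sigma$ doubles $2j$ times and then equals $W$. In the next step it returns to zero and $W$ is multiplied by four, so there is no further trigger in this epoch. Likewise, $s$ doubles $j+3+6N$ times and then equals $E$. This produces the pulse, after which $s=0$ and $E$ is doubled. For large $j$, both events occur within the epoch and $2^{j+4}\le\eps4^{j+1}$.
\end{proof}

Now let $y=(f,\alpha,w,g)$, so that $d=14$ and the state dimension is $20$. Define the fault measure
\begin{align*}
e={}&2(1-\theta)_++\operatorname{dist}_\infty\bigl((w,\eta),\mathcal G\bigr)\\
&+\sum_{i=1}^7\bigl(\Phi^i(w,\eta)-\theta^+\bigr)_+ .
\end{align*}
Writing $[\,\cdot\,]=\max\{0,\min\{\,\cdot\,,\theta^+\}\}$ coordinatewise, set
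\begin{subequations}
\label{eq:Psi}
\begin{align}
\Psi^f&=\bigl[\min\{\omega(g),\alpha\}\bigr],\\
\Psi^\alpha&=\bigl[\min\{\theta^+,2\theta\}-4(\theta-\alpha)-e\bigr],\label{eq:alpha}\\
\Psi^w&=\bigl[\Phi(w,\eta)\bigr],\qquad\Psi^g=\bigl[\Upsilon(g,\eta)\bigr].
\end{align}
\end{subequations}
This map is rational, continuous, and PWA, and it satisfies \eqref{eq:range}. It does not depend on $N$, and it is computable from \eqref{eq:pi2}. The instance is now fully specified.

\subsection{Horizons in the prescribed set}

In fault-free operation $\alpha=\theta$. Any relative deficit at least doubles in each step, until the pulses are disabled.

\begin{proposition}[Convergence from every state]
\label{prop:yes}
If $N\in S$, every closed-loop trajectory reaches the origin in finite time.
\end{proposition}

\begin{proof}
Suppose first that $\alpha_k\le\frac12$ for some $k$. The expression inside the brackets in \eqref{eq:alpha} is at most
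\[
4\alpha_k-2\theta_k-2(1-\theta_k)_+\le4\alpha_k-2\le0 .
\]
Thus $\Psi^\alpha=0$ and $\Psi^f\le\frac12$. In both alternatives of Proposition~\ref{prop:first}(b), we get $\alpha_{k+1}\le\frac12$ and $|f_{k+1}|\le\frac12$. By induction these bounds persist. The least updates then bring $v$, $p$, and $a$ to zero in finite time, and Proposition~\ref{prop:first}(d) applies.

It remains to exclude $\alpha_k>\frac12$ for all $k$. In that case the second alternative holds at every step. For $k\ge1$ we have $\frac12<\alpha_k\le\theta_k$, so $\delta_k=1-\alpha_k/\theta_k$ lies in $[0,1)$. With $\mu_k=\min\{\theta_{k+1},2\theta_k\}$, equation \eqref{eq:alpha} gives
\begin{equation}
\label{eq:deficit}
0<\alpha_{k+1}\le\mu_k-4\theta_k\delta_k-e_k\le\mu_k(1-2\delta_k)-e_k .
\end{equation}
Since $0<\mu_k\le\theta_{k+1}$ and $e_k\ge0$, it follows that $\delta_{k+1}\ge2\delta_k$. The sequence is bounded, so $\delta_k=0$ for all $k\ge1$. Then \eqref{eq:deficit} reads $\theta_{k+1}\le\mu_k-e_k$, which forces $e_k=0$ and $\theta_{k+1}\le2\theta_k$.

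From $e_k=0$ we obtain $\theta_k\ge1$, and hence $\eta_k=\eps$ by \eqref{eq:exact}. We also obtain $(w_k,\eps)\in\mathcal G$ and $0\le\Phi(w_k,\eps)\le\theta_{k+1}$. Proposition~\ref{prop:first}(b) now gives $w_{k+1}=\Phi(w_k,\eps)$ for all $k\ge1$. This contradicts Lemma~\ref{lem:runs}.
\end{proof}

\subsection{Horizons outside the prescribed set}

\begin{proposition}[An unbounded trajectory]
\label{prop:no}
If $N\notin S$, the closed loop has an unbounded trajectory.
\end{proposition}

\begin{proof}
We define a reference sequence for $k\ge4^J$ and show that the closed loop follows it when $J$ is large. The asymptotic estimates below concern epochs $j\ge J$. They depend on $N$ and the instance, but not on $J$.

\emph{The reference.} Let $w_k$ be the slowly growing run in Lemma~\ref{lem:runs}, started at time $4^J$. Then $\|w_k\|_\infty=O(2^j)$ for $k\le4^{j+1}$. Let $g_k$ be the sequence in Lemma~\ref{lem:pulse}, and put $f_{k+1}=\omega(g_k)$. Generate $v,p,a$ by least updates. We choose the initial values so that
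\begin{equation}
\label{eq:epoch}
v=p=f=0,\qquad a\ge7\cdot4^j\qquad\text{at time }4^j
\end{equation}
holds for $j=J$, and we claim that it then holds for all $j\ge J$.

Assume \eqref{eq:epoch} for some $j$. Then $v=p=f=0$ up to and including the time of the output pulse. One step later, at a time $k_*=4^j+O(j)$, we have $f=E$ with $E=2^{j+3}$. For the rest of the epoch, $f=0$ and $v_{k_*+i}=(E-i)_+$. By time $k_*+E$, the state $p$ has passed through the peak
\[
\tfrac12(E-16)(E-17)=(32+o(1))\,4^j .
\]
It then falls by $16$ per step, and is zero by time $(3+o(1))4^j<4^{j+1}$.

The state $a$ loses at most one per step, so $a\ge6\cdot4^j$ until it registers the peak. From then until time $4^{j+1}$,
\[
a\ge(32+o(1))4^j-3\cdot4^j\ge7\cdot4^{j+1}.
\]
This proves the claim. Throughout epoch $j$ we have $a_k\ge6\cdot4^j$ and $v_k,f_k\le2^{j+3}$. The least updates give $p_k\le p_{k-1}+v_{k-1}$ and $p_{k-1}\le a_k+1$, and hence
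\begin{equation}
\label{eq:slow}
p_k\le a_k+O(2^j),\qquad a_{k+1}=a_k+O(2^j).
\end{equation}

\emph{The closed loop.} Start at time $4^J$ from the reference values, with $\alpha=\theta=\eps a$, $\eta=\eps$, and $z=0$. We show by induction that $(v,p,a,f,w,g)$ agrees with the reference and that
\begin{equation}
\label{eq:induction}
\eta_k=\eps,\qquad\alpha_k=\theta_k\in[0.9\,\eps a_k,\ 1.1\,\eps a_k].
\end{equation}
Assume this at a time $k$ in epoch $j$. Proposition~\ref{prop:first}(a) gives the reference values of $v,p,a$ at time $k+1$. Since $\Psi^f\le\omega(g_k)\le2^{j+3}$, Proposition~\ref{prop:first}(c) and \eqref{eq:slow} give
\[
\eta_{k+1}=\eps,\qquad\theta_{k+1}=\eps\bigl(a_{k+1}+O(2^j)\bigr).
\]
For large $J$, this places $\theta_{k+1}$ in the interval required by \eqref{eq:induction}, and it gives $\theta_{k+1}\le2\theta_k$.

Both $\theta_k$ and $\theta_{k+1}$ are at least $5\eps4^j$. For large $J$, this number exceeds $1$, $\omega(g_k)$, and all entries of the reference values $w_{k+1}$ and $g_{k+1}$. Hence $e=0$, and \eqref{eq:Psi} reduces to
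\[
\Psi=\bigl(\omega(g_k),\ \theta_{k+1},\ w_{k+1},\ g_{k+1}\bigr).
\]
By Proposition~\ref{prop:first}(b), $y_{k+1}$ equals this vector except possibly in $f$. If $\omega(g_k)=0$, then $f_{k+1}=0$ by \eqref{eq:exact}. Otherwise $v_k=p_k=f_k=0$ and $a_k\ge3N^3\,2^{j+3}+N+1$, so Proposition~\ref{prop:first}(c) gives $f_{k+1}=\omega(g_k)$. The induction is complete, and $a_k\to\infty$.
\end{proof}

\section{The converse and the complexity of horizon selection}

We now show that no other sets occur, even with arbitrary plants, weights, and terminal constraints.

\begin{theorem}[Characterization]
\label{thm:char}
A set of positive integers equals $\mathcal S(\mathcal I)$ for some rational instance of \eqref{eq:mpc} if and only if it is a $\Pi_2$ set. Moreover, the relation $N\in\mathcal S(\mathcal I)$ is $\Pi_2$ in the pair $(\mathcal I,N)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to prove the last statement. Let $\varphi$ be the closed-loop map, which is continuous on $\mathcal X_N$ and fixes the origin. Put $B_\rho=\{x\in\mathcal X_N:\|x\|\le\rho\}$. We claim that $N$ is stabilizing if and only if $\mathcal X_N$ is invariant and, for every integer $i\ge1$, there is an integer $k_i\ge1$ with
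\begin{equation}
\label{eq:criterion}
\varphi^{k_i}(B_i)\subseteq B_{1/i}.
\end{equation}
Invariance and each inclusion \eqref{eq:criterion} are first-order statements about computable semialgebraic sets. They are decidable by Tarski's theorem, so the claim gives a $\Pi_2$ description.

Suppose that $N$ is stabilizing. Choose $\delta>0$ such that trajectories starting in $B_\delta$ stay in $B_{1/i}$. The relatively open sets $\{x:\|\varphi^k(x)\|<\delta\}$, $k\ge1$, cover the compact set $B_i$. The largest index in a finite subcover satisfies \eqref{eq:criterion}.

Conversely, assume invariance and \eqref{eq:criterion}. The set $\mathcal C=\bigcup_{0\le k<k_1}\varphi^k(B_1)$ is compact and invariant. For every $i$ with $\mathcal C\subseteq B_i$ and every $k\ge k_i$, we have
\[
\varphi^k(B_1)\subseteq\varphi^{k_i}(\mathcal C)\subseteq B_{1/i}.
\]
So convergence is uniform on $B_1$. Together with the continuity of the first $k_i$ iterates at the origin, this gives Lyapunov stability. Every trajectory enters $B_1$ by \eqref{eq:criterion}, and therefore converges.
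\end{proof}

The classes $\Sigma_3$ and $\Pi_4$ below consist of the statements with quantifier prefixes $\exists\forall\exists$ and $\forall\exists\forall\exists$ in front of a decidable relation. Completeness refers to computable many-one reductions \cite{Soare}.

\begin{corollary}[Horizon selection]
\label{cor:complexity}
The following hold for rational linear MPC, and already for the instances of Theorem~\ref{thm:main}.
\begin{enumerate}
\item Deciding whether a given horizon is stabilizing is $\Pi_2$-complete. This remains true for one fixed instance, with $N$ as the only input.
\item Deciding whether some horizon is stabilizing is $\Sigma_3$-complete. So is deciding whether all sufficiently long horizons are stabilizing.
\item Deciding whether infinitely many horizons are stabilizing is $\Pi_4$-complete.
\item No computable function of the instance bounds the shortest stabilizing horizon whenever one exists.
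\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:char} by counting quantifiers. For the first statement, apply Theorem~\ref{thm:main} to a $\Pi_2$-complete set.

For the second, write a $\Sigma_3$ statement as $\exists n\,A(n)$ with $A$ in $\Pi_2$. The set $\{N:\exists n\le N\ A(n)\}$ is $\Pi_2$, uniformly in the statement. It is cofinite if the statement is true and empty otherwise. Apply Theorem~\ref{thm:main}.

For the third, the $\Pi_2$ sets are, uniformly, the complements of the sets that are recursively enumerable relative to the halting problem. Cofiniteness of the latter is $\Sigma_4$-complete, by relativizing the $\Sigma_3$-completeness of cofiniteness \cite{Soare}. Infiniteness of $\Pi_2$ sets is therefore $\Pi_4$-complete, and Theorem~\ref{thm:main} applies again.

Finally, a computable bound would express the existence of a stabilizing horizon as a finite disjunction of $\Pi_2$ statements. It would then be $\Pi_2$, contrary to the second statement.
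\end{proof}

The first statement sharpens the general undecidability theorem of \cite{Lofberg}. Neither the stable nor the unstable closed loops are recursively enumerable. Hence no family of finite, algorithmically checkable certificates is complete for global stability, and none is complete for its failure. The second statement shows that a stability oracle for each individual horizon would still not decide whether a stabilizing horizon exists.

\section{Summary and conclusions}

For linear MPC with rational data and polyhedral constraints, the sets of globally stabilizing horizons are exactly the $\Pi_2$ sets. All of them occur for a single plant with identity weights, no terminal constraint, global feasibility, and the origin in the interior of the constraints. In particular, a controller can be globally stabilizing at horizon one and have unbounded trajectories at every longer horizon.

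This is consistent with the long-horizon theorems. Their semiglobal conclusion holds in our examples, by Proposition~\ref{prop:basic}. The global versions require the optimal cost to be bounded by a multiple of the stage cost. That bound fails here, since an initial velocity $v$ forces a later position of order $v^2$. The examples show that such a growth condition cannot be replaced by global null controllability, by convexity of the optimization problem, or even by global stability at another horizon.

The construction uses twenty inputs and an unbounded set of mixed state-input constraints, whose number of inequalities depends on the prescribed set. We do not know which sets of horizons occur under input bounds alone, or under compact constraints combined with a terminal set.

\begin{thebibliography}{99}

\bibitem{Mayne} D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert, ``Constrained model predictive control: Stability and optimality,'' \emph{Automatica}, vol.~36, pp.~789--814, 2000.

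\bibitem{Primbs} J. A. Primbs and V. Nevisti\'c, ``Feasibility and stability of constrained finite receding horizon control,'' \emph{Automatica}, vol.~36, pp.~965--971, 2000.

\bibitem{Grimm} G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, ``Model predictive control: For want of a local control Lyapunov function, all is not lost,'' \emph{IEEE Trans. Autom. Control}, vol.~50, pp.~546--558, 2005.

\bibitem{Gruene} L. Gr\"une, ``NMPC without terminal constraints,'' in \emph{Proc. 4th IFAC Conf. Nonlinear Model Predictive Control}, 2012, pp.~1--13.

\bibitem{Boccia} A. Boccia, L. Gr\"une, and K. Worthmann, ``Stability and feasibility of state constrained MPC without stabilizing terminal constraints,'' \emph{Syst. Control Lett.}, vol.~72, pp.~14--21, 2014.

\bibitem{Koehler} J. K\"ohler, M. A. M\"uller, and F. Allg\"ower, ``Analysis and design of model predictive control frameworks for dynamic operation: An overview,'' arXiv:2307.03004, 2023.

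\bibitem{Bemporad} A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, ``The explicit linear quadratic regulator for constrained systems,'' \emph{Automatica}, vol.~38, pp.~3--20, 2002.

\bibitem{Lofberg} J. L\"ofberg, ``The global asymptotic stability problem for linear MPC is undecidable,'' arXiv:2609.09930, 2026.

\bibitem{BlondelSat} V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, ``The stability of saturated linear dynamical systems is undecidable,'' \emph{J. Comput. Syst. Sci.}, vol.~62, pp.~442--462, 2001.

\bibitem{Kordabad} A. Bahari Kordabad, R. Majumdar, S. Soudjani, and A. Taheri, ``Rethinking terminal conditions in model predictive control with Lean verification,'' arXiv:2612.39465, 2026.

\bibitem{Salizzoni} G. Salizzoni, S. Hall, B. Nortmann, and M. Kamgarpour, ``Stability and equilibrium selection in receding horizon linear-quadratic games,'' arXiv:2612.03437, 2026.

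\bibitem{Kerrigan} E. C. Kerrigan and J. M. Maciejowski, ``Soft constraints and exact penalty functions in model predictive control,'' in \emph{Proc. UKACC Int. Conf. Control}, 2000.

\bibitem{Sussmann} H. J. Sussmann and P. V. Kokotovi\'c, ``The peaking phenomenon and the global stabilization of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~36, pp.~424--440, 1991.

\bibitem{BlondelPWA} V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, and J. N. Tsitsiklis, ``Deciding stability and mortality of piecewise affine dynamical systems,'' \emph{Theor. Comput. Sci.}, vol.~255, pp.~687--696, 2001.

\bibitem{Kurtz} S. A. Kurtz and J. Simon, ``The undecidability of the generalized Collatz problem,'' in \emph{Proc. Theory and Applications of Models of Computation}, 2007, pp.~542--553.

\bibitem{Minsky} M. L. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

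\bibitem{Kripfganz} A. Kripfganz and R. Schulze, ``Piecewise affine functions as a difference of two convex functions,'' \emph{Optimization}, vol.~18, pp.~23--29, 1987.

\bibitem{Hempel} A. B. Hempel, P. J. Goulart, and J. Lygeros, ``Every continuous piecewise affine function can be obtained by solving a parametric linear program,'' in \emph{Proc. European Control Conf.}, 2013.

\bibitem{McShane} E. J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol.~40, pp.~837--842, 1934.

\bibitem{Soare} R. I. Soare, \emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.

\end{thebibliography}

\end{document}
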